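# Optimal Excess Risk in Batch Reinforcement Learning: The Two-Thirds Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a batch Reinforcement Learning (RL) algorithm can compete, in Bellman error, with the best member of a misspecified function class. The algorithm may return any function. In bounded least-squares regression with $M$ candidates and $n$ samples, this freedom yields excess risk $\rho=(\log M)/n$. For RL with horizon $H\ge2$, we prove the following. (1) In the double sampling regime, the exponent in the slow rate $\rho^{1/2}$ cannot be improved. (2) In the single sampling regime with a complete helper class, the optimal excess risk is $\min\{H^2\rho^{2/3},H\rho^{1/2},1\}$ up to absolute constants. The rate $\rho^{2/3}$ is attained by an explicit correction to the minimax algorithm, which by itself suffers $\rho^{1/2}$. (3) With concentrability coefficient $\widetilde C$, the optimal rate is $\min\{\rho^{2/3},\widetilde C^{H-1}\rho\}$ up to factors $e^{O(H)}$. The exponential cost of the fast rate disappears when there is only one action.

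## 1 Introduction

One of the lessons of statistical learning theory is that fast rates do not require a correct model. Consider bounded least-squares regression with $M$ candidate predictors, none of which need be accurate. An estimator that must select a candidate has worst-case excess risk of order $\sqrt{(\log M)/n}$ (Juditsky et al., 2008). An *improper* estimator, which may leave the class, achieves $(\log M)/n$ (Tsybakov, 2003; Audibert, 2007; Lecué and Rigollet, 2014).

Duan, Jin and Li (2021), henceforth DJL, developed excess risk bounds for batch RL, with the Bellman error $\mathcal E$ as the risk. Suppose a helper class $\mathcal G$ approximates the Bellman backups of a class $\mathcal F$ to accuracy $\epsilon$. Their Theorems 5.5 and C.1 show that the output $\tilde f$ of the minimax algorithm satisfies, with high probability,

$$
\mathcal E(\tilde f)\le \mathcal E^\dagger+\epsilon+c\sqrt{(\mathcal E^\dagger+\epsilon)\Delta}+c\Delta,
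\qquad \mathcal E^\dagger:=\min_{f\in\mathcal F}\mathcal E(f). \tag{1}
$$

Here $\Delta$ is determined by local Rademacher complexities, and is of order $1/n$ for finite classes. Even when $\epsilon=0$, the cross term leaves an excess risk of order $n^{-1/2}$ as soon as $\mathcal E^\dagger>0$. Can an improper estimator remove this term, as it does in regression?

We show that the term can be removed only in part, and we determine by how much. Write $\rho=(\log M)/n$.

- Double samples without a helper class do not improve on $\rho^{1/2}$, whatever the algorithm returns.
- With a complete helper class, every algorithm suffers excess risk of order $\min\{H^2\rho^{2/3},H\rho^{1/2},1\}$. This holds in deterministic two-action MDPs, even if the backup of every candidate is known.
- This lower bound is attained. The main step is an oracle inequality whose leading constant is *smaller than one*.
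- Concentrability restores the rate $\rho$, but only with a constant exponential in $H$. With a single action, a polynomial constant suffices.

### 1.1 Related Work

**Batch RL.** The minimax algorithm originates in Antos et al. (2008). Chen and Jiang (2019) proved fast rates for finite classes when the approximation errors vanish. DJL, the closest work to ours, treat general classes. Uehara et al. (2021) obtain fast rates for evaluation under realizability and completeness. Xi and Xie (2026) determine the horizon dependence of policy learning under such assumptions.

**Model selection and aggregation.** Farahmand and Szepesvári (2011) select a candidate whose Bellman error is within a constant factor of the best, up to a remainder. Lee et al. (2022) study policy regret for nested classes. Van der Laan et al. (2026) study $L^2$ error relative to the best candidate in off-policy evaluation. Our question requires leading constant one. We are not aware of an earlier result for it with an exponent strictly between $1/2$ and $1$.

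**Techniques.** Hiding transitions in a large pool of states is a device used by DJL and by Foster et al. (2022). Our exponential bound also uses the observation that an aggregated MDP can be far less concentrable than the true one (Jia et al., 2024). Our correction has the form of a Frank–Wolfe step (Frank and Wolfe, 1956). Our single-action estimator adapts the star algorithm (Audibert, 2007) and $Q$-aggregation (Lecué and Rigollet, 2014).

### 1.2 Notation

We write $[K]=\{1,\dots,K\}$, $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$ and $\|q\|_\mu^2=\mathbb E_\mu q^2$. The letters $c,c'$ denote positive absolute constants that may change between statements. Throughout, $M\ge2$, $H\ge2$ and $\rho=(\log M)/n\le1$.

## 2 Preliminaries

We use the model of DJL. An episodic MDP has a finite action set, horizon $H$, initial state $s_1$, transitions $\mathbb P_h$ and rewards $r_h\in[0,1]$. For each step $h$, the data contain $n$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu_h$. The steps are sampled independently, and $\nu_h$ denotes the law of $s'$. In the *double sampling* regime, each tuple also contains a second independent draw of $s'$.

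For $f=(f_1,\dots,f_H)$, set $f_{H+1}=0$, $V_{f_h}(s)=\max_af_h(s,a)$ and $\mathcal T_hf_{h+1}=r_h+\mathbb P_hV_{f_{h+1}}$. The Bellman error is

$$
\mathcal E(f)=\frac1H\sum_{h=1}^H\|f_h-\mathcal T_hf_{h+1}\|_{\mu_h}^2 .
$$

The learner receives a class $\mathcal F=\prod_h\mathcal F_h$ and possibly a helper class $\mathcal G=\prod_h\mathcal G_h$. Their members take values in $[-H,H]$, and $|\mathcal F_h|,|\mathcal G_h|\le M$. The following are Assumptions 1, 3 and 4 of DJL.

**Assumption 1 (Concentrability).** Under any policy started at $s_1$, the state-action law at step $h$ has density at most $C$ with respect to $\mu_h$.

**Assumption 2 (Completeness of the helper class).** For all $h$ and $f_{h+1}\in\mathcal F_{h+1}$, we have $\min_{g\in\mathcal G_h}\|g-\mathcal T_hf_{h+1}\|_{\mu_h}^2\le\epsilon$.

**Assumption 3 (Concentrability from the data).** Start from $\mu_h$ at step $h$, or from $\nu_h$ with a uniform action at step $h+1$, and follow any policy. The state-action law at each step $t>h$ has density at most $\widetilde C$ with respect to $\mu_t$.

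## 3 Batch RL with Improper Estimators

An algorithm maps the classes and the data to a real-valued function $\hat f$, possibly using randomness. It is *proper* if $\hat f\in\mathcal F$ always. Its *excess risk* is $\mathbb E\,\mathcal E(\hat f)-\mathcal E^\dagger$.

**Definition 3.1 (Optimal excess risk).** Let $\mathfrak M$ be the infimum over all algorithms of the worst-case excess risk, over instances satisfying Assumption 2 with $\epsilon=0$. Let $\mathfrak M(\widetilde C)$ be the same quantity when Assumption 3 also holds.

Let $\widehat{\mathbb E}_h$ and $\mathbb E_h$ be the empirical and population means at step $h$. Define

$$
\hat\ell_h(\phi,f)=\widehat{\mathbb E}_h\big(\phi(s,a)-r-V_{f_{h+1}}(s')\big)^2,\qquad
\hat g_h(f)\in\operatorname*{argmin}_{g\in\mathcal G_h}\hat\ell_h(g,f),
$$

$$
\widehat L(f)=\frac1H\sum_{h=1}^H\big[\hat\ell_h(f_h,f)-\hat\ell_h(\hat g_h(f),f)\big].
$$

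The *minimax algorithm* returns $\tilde f\in\operatorname{argmin}_{f\in\mathcal F}\widehat L(f)$. It is proper, so it meets the classical obstruction for selectors.

**Proposition 3.2.** Every proper algorithm has excess risk at least $H^2\rho^{1/2}/24$ on some instance satisfying Assumptions 1–3 with $\epsilon=0$ and $C=\widetilde C=4$.

From now on, all lower bounds apply to improper algorithms as well.

## 4 Results for Double Sampling Regime

With double samples, DJL's Theorem 4.1 gives excess risk of order $H^2\rho^{1/2}$ for empirical risk minimization. Leaving the class does not improve the exponent.

**Theorem 4.1.** For every algorithm using double samples, there is a deterministic two-action instance, with $C=8$ and $\widetilde C=2^9H^2$, on which the excess risk is at least $c\min\{H\rho^{1/2},1\}$.

No helper class is supplied here. We show next that supplying one changes the rate.

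## 5 Results for Single Sampling Regime

### 5.1 Lower bound

**Theorem 5.1.** Let $0<b\le\min\{H^2\rho^{1/3},1\}$. For every algorithm there is a deterministic two-action instance with $C=8$, $\epsilon=0$, $|\mathcal G_h|=1$ and $\mathcal E^\dagger\le b$, such that

$$
\mathbb E\,\mathcal E(\hat f)-\mathcal E^\dagger\ \ge\ c\min\Big\{b,\ \sqrt{b\cdot H^2\rho}\Big\}.
$$

Thus a cross term as in (1), with $\Delta=H^2\rho$, is necessary at every misspecification level between $H^2\rho$ and $\min\{H^2\rho^{1/3},1\}$. The MDP is deterministic, so double samples would add nothing. The helper class is a singleton, so the learner knows the backup of every candidate.

The difficulty is that the learner does not know the backups of functions outside $\mathcal F$. Changing a candidate's state values creates errors one step earlier, which the learner cannot locate. Keeping these values fixed forces a discrete choice of the action that attains each maximum. Section 6 gives a short example.

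### 5.2 Corrected Minimax Algorithm

Above the range covered by Theorem 5.1, one can do better than every candidate. For functions $f,g$, write

$$
\eta(f,g)=\frac1H\sum_{h=1}^H\|g_h-\mathcal T_hf_{h+1}\|_{\mu_h}^2 .
$$

**Lemma 5.2 (Sign correction).** Let $\tau\in(0,1]$ and

$$
f_h'=(1-\tau)f_h+\tau\,(H+1-h)\operatorname{sign}(g_h-f_h). \tag{2}
$$

For every MDP and all data distributions,

$$
\mathcal E(f')\le(1-\tau)^2\mathcal E(f)+4H\tau\sqrt{\eta(f,g)}+4H^2\tau^2 .
$$

The weight $H+1-h$ lets the correction at step $h$ dominate, at every state-action pair, the disturbance coming from step $h+1$. This is why no coverage assumption is needed.

> **Algorithm 1 (Corrected minimax algorithm, step size $\tau$).**
> 1. Run the minimax algorithm to obtain $\tilde f$ and $\hat g(\tilde f)$.
> 2. Return the function (2) with $f=\tilde f$ and $g=\hat g(\tilde f)$.

The output stays in $[-H,H]$. The second step uses no new data and no optimization.

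**Theorem 5.3.** Under Assumption 2, for every $\tau\in(0,1]$, Algorithm 1 satisfies

$$
\mathbb E\,\mathcal E(\hat f)\le(1-\tau)\,\mathcal E^\dagger+2\epsilon+cH^2\Big(\tau^2+\frac\rho\tau\Big).
$$

With $\tau=\rho^{1/3}$ and $\epsilon=0$, the excess risk is $O(H^2\rho^{2/3})$. It is negative once $\mathcal E^\dagger$ exceeds a constant multiple of $H^2\rho^{1/3}$. The zero function has Bellman error at most $1$. Hence the range of $b$ in Theorem 5.1 is the largest possible, up to constants.

**Theorem 5.4 (Optimal excess risk).**

$$
c\,\min\{H^2\rho^{2/3},\,H\rho^{1/2},\,1\}\ \le\ \mathfrak M\ \le\ c'\min\{H^2\rho^{2/3},\,H\rho^{1/2},\,1\}.
$$

Lemma 5.2 is deterministic, so it also applies to infinite classes. Suppose $\tilde f$ satisfies (1) with $\Delta\le H^2$. Then $\mathcal E(\tilde f)\le(1+\tau)(\mathcal E^\dagger+\epsilon)+c\Delta/\tau$. Correcting $\tilde f$ with any $g$ and $\tau=(\Delta/H^2)^{1/3}$ gives

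$$
\mathcal E(f')\le\mathcal E^\dagger+\epsilon+\eta(\tilde f,g)+c(H\Delta)^{2/3}.
$$

### 5.3 The role of concentrability

DJL's Theorem 5.5 uses Assumption 3, and its bound is polynomial in $H$ and $\widetilde C$. One might hope to remove its cross term at a further polynomial cost. This is impossible.

**Theorem 5.5.** For every $\widetilde C\ge256$,

$$
\frac{c}{H4^H}\min\Big\{\rho^{2/3},\,(\widetilde C/8)^{H-1}\rho\Big\}
\ \le\ \mathfrak M(\widetilde C)\ \le\
c'H^2\min\Big\{\rho^{2/3},\,(6\widetilde C)^{H-1}\rho\Big\}.
$$

The lower bound holds for deterministic two-action instances with $C=4$ and $|\mathcal G_h|=1$.

For each fixed horizon, the power $H-1$ of $\widetilde C$ is therefore exact. Already at $\widetilde C=256$, any bound $K\rho$ valid for all $n$ needs $K\ge c\,8^H/H$.

Moreover, no bound of the form $\operatorname{poly}(H,\widetilde C)\,\rho^\beta$ holds with $\beta>2/3$. To see this, fix $\alpha>0$ and a constant $\widetilde C\ge256$ with $(\widetilde C/8)^{3\alpha}\ge4$. Let $H\ge2$ be the least integer with $(\widetilde C/8)^{H-1}\ge\rho^{-1/3}$. Then $H=O(1+\log(1/\rho))$, and the lower bound is at least $c\rho^{2/3+\alpha}/H$.

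The exponential cost requires a choice among actions.

**Theorem 5.6 (Single action).** Suppose there is one action, and Assumptions 2 and 3 hold with $\epsilon=0$. There is an algorithm with excess risk at most $c\,\widetilde CH^4\rho$.

## 6 Example

We illustrate the exponent $2/3$ with $H=M=2$ and actions $\pm1$. Here the data distribution is known and one state has Bernoulli rewards. The proof of Theorem 5.3 applies unchanged to random rewards in $[0,1]$.

Set $\gamma=n^{-1/3}/4$ and $m=\gamma/48$, and let $\theta$ be a uniform sign.

**Step 1.** The data are uniform over $2n$ states and both actions, and the rewards are zero. Each state leads to $x$ or to $p$, as decided by its own fair coin when the MDP is drawn.

**Step 2.** Each pair $(p,a)$ has mass $\frac12-m$ and reward $1$. Each pair $(x,a)$ has mass $m$ and mean reward $q_a=\frac12+\gamma\theta a$.

**Classes.** Let $\mathcal F_1=\mathcal G_1=\{1\}$, and let $\mathcal G_2$ contain the two possible mean reward functions. For $\sigma=\pm1$, the candidate $f_2^\sigma$ is the mean reward under $\theta=\sigma$, except that $f_2^\sigma(x,\sigma)=1$. Both candidates give value $1$ to $x$ and $p$. Hence $\epsilon=0$ and $2\mathcal E^\dagger\le m(\frac12-\gamma)^2$.

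Let $X,P$ be the values that an estimator gives to $x,p$, and let $a$ be its greedy action at $x$. At least half of the coins are unobserved. Averaging over these coins, $2\mathcal E(\hat f)$ is at least

$$
\frac{(X-P)^2}8+\frac{(P-1)^2}4+m(X-q_a)^2\ \ge\ \frac{(1-q_a)^2}{12+1/m}\ \ge\ m(1-q_a)^2-12m^2,
$$

where the first inequality is Cauchy–Schwarz. The KL divergence between the data laws for the two signs is at most $32nm\gamma^2\le\frac12$. So $a\ne\theta$ with probability at least $\frac14$, and in that case $(1-q_a)^2$ increases by $2\gamma$. The excess risk is therefore at least

$$
\tfrac12\big(\tfrac12\gamma m-12m^2\big)=6m^2=c\,n^{-2/3}.
$$

A wrong action costs about $\sqrt{m/n}$, while leaving the class saves only about $m^2$. The two balance at $m\asymp n^{-1/3}$.

## 7 Conclusion

With a complete helper class, the optimal exponent for the excess Bellman error is $2/3$. This is better than any proper algorithm achieves, and worse than in regression. Concentrability cannot improve the exponent at a polynomial cost.

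These results concern the Bellman error, and they are not lower bounds on policy value. The hard instances put data on states that are unreachable from $s_1$, which the model permits. Theorem 5.5 leaves a gap of $e^{O(H)}$, and we have not determined optimal rates for nonparametric classes.

## A Proof of Upper Bounds

### A.1 Concentration

The two lemmas in this part are standard.

**Lemma A.1.** Let $U_1,\dots,U_K$ be functions of a step-$h$ tuple with $|U_k|\le1/\lambda$. Then

$$
W=\max_k\big(|(\widehat{\mathbb E}_h-\mathbb E_h)U_k|-\lambda\mathbb E_hU_k^2\big)_+
\quad\text{satisfies}\quad
\mathbb EW\le\frac{\log(2K+1)}{\lambda n}.
$$

*Proof.* Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb E_he^{\pm\lambda(U_k-\mathbb E_hU_k)}\le e^{\lambda^2\mathbb E_hU_k^2}$. Independence gives $\mathbb Ee^{\lambda nW}\le2K+1$. Apply Jensen's inequality. ∎

**Lemma A.2.** Under Assumption 2, for each $t\in(0,\frac12]$ there is a random variable $Z_t\ge0$ with $\mathbb EZ_t\le180H^2\rho/t$ such that, for all $f\in\mathcal F$,

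$$
(1-t)\mathcal E(f)-\tfrac32\epsilon-2Z_t\le\widehat L(f)\le(1+t)\mathcal E(f)+2Z_t. \tag{3}
$$

Moreover,

$$
(1-t)\mathcal E(\tilde f)\le(1+t)\mathcal E^\dagger+\tfrac32\epsilon+4Z_t,\qquad
\eta(\tilde f,\hat g(\tilde f))\le3\epsilon+4Z_t. \tag{4}
$$

*Proof.* For $\phi\in\mathcal F_h\cup\mathcal G_h$ and $f_{h+1}\in\mathcal F_{h+1}$, put $R=r+V_{f_{h+1}}(s')$ and

$$
U_h(\phi,f)=(\phi-R)^2-(\mathcal T_hf_{h+1}-R)^2.
$$

Then $|U_h|\le9H^2$, $\mathbb E_hU_h=\|\phi-\mathcal T_hf_{h+1}\|_{\mu_h}^2$ and $\mathbb E_hU_h^2\le36H^2\mathbb E_hU_h$. Apply Lemma A.1 with $\lambda=t/(36H^2)$ and $K\le2M^2$. Since $4M^2+1\le M^5$, all these functions satisfy

$$
|(\widehat{\mathbb E}_h-\mathbb E_h)U_h|\le t\,\mathbb E_hU_h+W_h,\qquad \mathbb EW_h\le180H^2\rho/t .
$$

Together with Assumption 2, this gives

$$
\tfrac12\|\hat g_h(f)-\mathcal T_hf_{h+1}\|_{\mu_h}^2-W_h\ \le\ \widehat{\mathbb E}_hU_h(\hat g_h(f),f)\ \le\ \tfrac32\epsilon+W_h. \tag{5}
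$$

Set $Z_t=\frac1H\sum_hW_h$. Since $\widehat L(f)=\frac1H\sum_h\widehat{\mathbb E}_h[U_h(f_h,f)-U_h(\hat g_h(f),f)]$, we obtain (3). The first part of (4) follows because $\tilde f$ minimizes $\widehat L$. The second follows from (5). ∎

### A.2 Proof of Lemma 5.2 and Theorem 5.3

*Proof of Lemma 5.2.* Let $\delta=f_h-\mathcal T_hf_{h+1}$ and $v=(H+1-h)\operatorname{sign}(g_h-f_h)$. Pointwise, $|V_{f'_{h+1}}-(1-\tau)V_{f_{h+1}}|\le\tau(H-h)$. Since $r_h\in[0,1]$, it follows that

$$
\mathcal T_hf'_{h+1}=(1-\tau)\mathcal T_hf_{h+1}+\tau u\quad\text{with }|u|\le H+1-h .
$$

The new residual is thus $(1-\tau)\delta+\tau(v-u)$.

Where $\delta(g_h-f_h)<0$, we have $\delta(v-u)\le0$. Elsewhere, $|\delta|\le|g_h-\mathcal T_hf_{h+1}|$. In both cases $\delta(v-u)\le2H|g_h-\mathcal T_hf_{h+1}|$. So the squared residual is at most

$$
(1-\tau)^2\delta^2+4H\tau|g_h-\mathcal T_hf_{h+1}|+4H^2\tau^2 .
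$$

Average over $\mu_h$ and $h$, and apply Cauchy–Schwarz. ∎

*Proof of Theorem 5.3.* Use (4) with $t=\tau/2$. Since $(1-\tau)(1+\tau/2)\le1-\tau/2$,

$$
(1-\tau)^2\mathcal E(\tilde f)\le(1-\tau)\mathcal E^\dagger+\tfrac32\epsilon+4Z_t .
$$

Also $4H\tau\sqrt\eta\le\eta/6+24H^2\tau^2$. Lemma 5.2 now gives

$$
\mathcal E(\hat f)\le(1-\tau)\mathcal E^\dagger+2\epsilon+5Z_t+28H^2\tau^2 .
$$

Take expectations. ∎

### A.3 Proof of Theorem 5.4

The lower bound is Theorem 5.1 with $b=\min\{H^2\rho^{1/3},1\}$. Theorem 5.3 gives $\mathfrak M\le cH^2\rho^{2/3}$, and the zero function gives $\mathfrak M\le1$.

It remains to show $\mathfrak M\le ct$ when $t:=H\rho^{1/2}\le\frac12$. Let $Y=2Z_t$. Then $\mathbb EY\le360t$, and $|\widehat L-\mathcal E|\le t\mathcal E+Y$ on $\mathcal F$. Return $\tilde f$ if $\widehat L(\tilde f)\le2$, and zero otherwise.

- In the first case, $\mathcal E(\tilde f)\le4+2Y$. So $\mathcal E(\tilde f)-\mathcal E^\dagger\le2t\mathcal E(\tilde f)+2Y\le8t+4Y$.
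- In the second case, $\frac32\mathcal E^\dagger+Y>2$. So $\mathcal E(0)-\mathcal E^\dagger\le1-\mathcal E^\dagger\le Y$.

Taking expectations completes the proof. ∎

### A.4 Proof of the upper bound in Theorem 5.5

The first term comes from Theorem 5.3. For the second, let $f=\tilde f$, $g=\hat g(\tilde f)$ and $\tau_h=(6\widetilde C)^{1-h}$. Return $f_h'=(1-\tau_h)f_h+\tau_hg_h$.

Write $\alpha_h=\|f_h-\mathcal T_hf_{h+1}\|_{\mu_h}$ and $\beta_h=\|g_h-\mathcal T_hf_{h+1}\|_{\mu_h}$, with both equal to zero at $h=H+1$. Assumption 3, applied to a policy maximizing $|f'_{h+1}-f_{h+1}|$, gives

$$
\|\mathcal T_hf'_{h+1}-\mathcal T_hf_{h+1}\|_{\mu_h}\le\widetilde C^{1/2}\tau_{h+1}(\alpha_{h+1}+\beta_{h+1}).
$$

By convexity, $((1-\tau)u+v)^2\le(1-\tau)u^2+v^2/\tau$. Hence

$$
\begin{aligned}
\|f_h'-\mathcal T_hf'_{h+1}\|_{\mu_h}^2
&\le(1-\tau_h)\alpha_h^2+\tau_h^{-1}\big(\tau_h\beta_h+\widetilde C^{1/2}\tau_{h+1}(\alpha_{h+1}+\beta_{h+1})\big)^2\\
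&\le(1-\tau_h)\alpha_h^2+3\tau_h\beta_h^2+\tfrac12\tau_{h+1}(\alpha_{h+1}^2+\beta_{h+1}^2).
\end{aligned}
$$

Summing gives $\mathcal E(f')\le(1-\tau_H/2)\mathcal E(f)+4\eta(f,g)$. By (4) with $t=\tau_H/4$, this is at most $\mathcal E^\dagger+20Z_t$. Take expectations. ∎

### A.5 Proof of Theorem 5.6

Let $\bar{\mathcal F}_h$ and $\bar{\mathcal G}_h$ consist of all midpoints of two, possibly equal, members of $\mathcal F_h$ and $\mathcal G_h$ respectively. They have at most $M^2$ elements. With one action, $\mathcal T_h$ is affine, so these classes satisfy Assumption 2 with $\epsilon=0$. Define $\widehat L$ using $\bar{\mathcal G}$.

For $f,f'\in\bar{\mathcal F}$ with Bellman residuals $\delta,\delta'$, put $D(f,f')=\frac1H\sum_h\|\delta_h-\delta_h'\|_{\mu_h}^2$.

**A comparison inequality.** We claim that, simultaneously for all such pairs,

$$
\big|(\widehat L-\mathcal E)(f)-(\widehat L-\mathcal E)(f')\big|\le\tfrac1{32}D(f,f')+Y,\qquad \mathbb EY\le c\,\widetilde CH^4\rho. \tag{6}
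$$

Let $\xi_h=r+f_{h+1}(s')-\mathcal T_hf_{h+1}$, and define $\xi_h'$ likewise. Then $U_h(f_h,f)=\delta_h^2-2\delta_h\xi_h$, so

$$
|U_h(f_h,f)-U_h(f_h',f')|\le10H|\delta_h-\delta_h'|+6H|\xi_h-\xi_h'|.
$$

Telescoping gives $f_{h+1}-f'_{h+1}=\sum_{t>h}\mathbb E[\delta_t-\delta_t'\mid s_{h+1}]$. By Cauchy–Schwarz and Assumption 3,

$$
\mathbb E_h(\xi_h-\xi_h')^2\le\|f_{h+1}-f'_{h+1}\|_{\nu_h}^2\le\widetilde CH^2D(f,f').
$$

The second moments of the differences $U_h(f_h,f)-U_h(f_h',f')$ therefore average over $h$ to at most $272\,\widetilde CH^4D(f,f')$. There are at most $M^8$ such differences at each step. Apply Lemma A.1 to them with $1/\lambda=32\cdot272\,\widetilde CH^4$.

Finally, the helper term $\widehat{\mathbb E}_hU_h(\hat g_h(f),f)$ is at most $0$ by exact completeness. It is at least $-W_h$ by (5), applied to the enlarged classes with $t=\frac12$. This proves (6).

**The estimator.** Let $\tilde f$ minimize $\widehat L$ over $\mathcal F$, and write $\bar f=(\tilde f+f)/2$. Let $f^\circ$ minimize $Q(f)=2\widehat L(\bar f)+\widehat L(f)$ over $\mathcal F$. Return $\hat f=(\tilde f+f^\circ)/2$.

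Set $\Gamma(f)=\widehat L(\tilde f)+\widehat L(f)-2\widehat L(\bar f)$. The parallelogram law and (6) give $\Gamma(f)\ge\frac{31}{64}D(\tilde f,f)-2Y$. Also,

$$
Q(f)=4\widehat L(\bar f)+\Gamma(f)-\widehat L(\tilde f)=2\widehat L(f)+\widehat L(\tilde f)-\Gamma(f).
$$

Let $f^\dagger$ attain $\mathcal E^\dagger$, and put $S=D(\tilde f,f^\dagger)+D(\tilde f,f^\circ)$. Use the first expression for $Q(f^\circ)$ and the second for $Q(f^\dagger)$. From $Q(f^\circ)\le Q(f^\dagger)$ and $\widehat L(\tilde f)\le\widehat L(f^\dagger)$, we obtain

$$
\widehat L(\hat f)-\widehat L(f^\dagger)\le-\tfrac14\big(\Gamma(f^\circ)+\Gamma(f^\dagger)\big)\le-\tfrac{31}{256}S+Y.
$$

Since $D(\hat f,f^\dagger)\le2S$, inequality (6) yields $\mathcal E(\hat f)-\mathcal E^\dagger\le2Y$. ∎

## B Proof of Lower Bounds

In all constructions the actions are $\pm1$, and neither rewards nor transitions depend on the action. The initial state is $o$, which is absorbing and has zero reward. We bound the excess risk averaged over a random instance, which implies the bound for some fixed instance. The classes never depend on the random choices.

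### B.1 Hidden signs and proof of Proposition 3.2

Let $d=\lfloor\log_2M\rfloor$, so that $n/d\le2/\rho$. At certain steps, states $x_1,\dots,x_d$ have masses

$$
\mu_h(x_j,a)=\frac md(1-\gamma\theta_{h,j}a), \tag{7}
$$

where the $\theta_{h,j}$ are independent uniform signs. Nothing else depends on $\theta$.

**Lemma B.1.** If $\gamma\le\frac12$ and $\gamma^2m\le\rho/32$, every guess of $\theta_{h,j}$ is wrong with probability at least $\frac14$.

*Proof.* Fix all other parameters. The two data laws have KL divergence

$$
\frac{2n\gamma m}d\log\frac{1+\gamma}{1-\gamma}\le\frac{8n\gamma^2m}d\le\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $\frac12$. ∎

*Proof of Proposition 3.2.* Use (7) at every step with $m=\frac14$ and $\gamma=\rho^{1/2}/3$. Give each pair $(o,a)$ mass $\frac14$. All states lead to $o$ with zero reward.

For $\sigma\in\{\pm1\}^d$, let $f_h^\sigma$ equal $H$ at the pairs $(x_j,\sigma_j)$ and zero elsewhere. All backups vanish, so $\mathcal G_h=\{0\}$ is complete. A candidate's error exceeds $\mathcal E^\dagger$ by $2\gamma mH^2$ times its fraction of wrong signs. Apply Lemma B.1. ∎

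### B.2 Proof of Theorems 4.1 and 5.1

Fix $0<m\le2^{-9}H^{-2}$ and $\gamma=\min\{\frac12,\frac16\sqrt{\rho/m}\}$. Let $I=\{2,\dots,\lfloor H/2\rfloor+1\}$, so that $|I|\ge H/3$. Let $N\ge2n$.

**Hard instance.** The states are $o$, $p$, $x_j$ and $y_{j,i}$, for $j\in[d]$ and $i\in[N]$. The reward is $\frac12$ at $p$ and zero elsewhere. State $p$ is absorbing, and $x_j$ leads to $o$.

At step $h-1$ with $h\in I$, state $y_{j,i}$ leads to $x_j$ or to $p$, according to an independent fair bit $\omega_{h,j,i}$. At other steps it leads to $p$.

Each of the four pairs $(o,a),(p,a)$ has mass $\frac18$. The pairs $(x_j,a)$ have masses (7). The remaining mass $4k:=\frac12-2m$ is spread uniformly over the pairs $(y_{j,i},a)$. Thus $k\ge\frac1{16}$, and Assumption 1 holds with $C=8$.

**A reduced problem.** For $z=(P_h,O_h)_{h\in[H]}$, set $P_{H+1}=O_{H+1}=0$ and $D_h=P_h-O_{h+1}$. With $\varphi(t)=(t^2+t_-^2)/8$, define

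$$
\Phi_w(z)=\sum_{h=1}^H\Big[\varphi\big(P_h-\tfrac12-P_{h+1}\big)+\varphi(O_h-O_{h+1})\Big]+w\sum_{h\in I}D_h^2,
\qquad \Phi_w^*=\min_z\Phi_w(z).
$$

If $f$ has state values $P_h$ at $p$ and $O_h$ at $o$, these two states contribute at least $\Phi_0(z)$ to $H\mathcal E(f)$. Indeed, if the greedy action has residual $t$, the other action has residual at most $t$.

Call $z$ *regular* if $\Phi_0(z)\le2^{-10}H$. In that case, Cauchy–Schwarz shows that the absolute values of the $2H$ arguments of $\varphi$ sum to at most $H/8$. So $|P_h-\frac{H+1-h}2|+|O_{h'}|\le H/8$ for all $h,h'$. A regular $z$ therefore has coordinates in $[-H,H]$ and satisfies

$$
H/8\le D_h\le H\qquad(h\in I). \tag{8}
$$

For $0\le w\le m$, the choice $P_h=\frac{H+1-h}2$, $O_h=0$ gives

$$
\Phi_w^*\le mH^3/4\le2^{-11}H. \tag{9}
$$

In particular, every minimizer of $\Phi_w$ is regular.

For $u,v>0$, write $u\parallel v=uv/(u+v)$. We will use the identity

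$$
\min_X\big[u(X-P)^2+v(X-O)^2\big]=(u\parallel v)(P-O)^2. \tag{10}
$$

Set $w_0=k\parallel m(1-\gamma)$.

**Lemma B.2.** For $w\in[w_0,m]$, every algorithm satisfies

$$
H\,\mathbb E\,\mathcal E(\hat f)\ge\Phi_w^*+|I|H^2\Big(\frac{\gamma m}{256}-(w-w_0)\Big)-o(1),
$$

where $o(1)\to0$ as $N\to\infty$, uniformly over algorithms.

*Proof.* Condition on $\theta$, the data and the algorithm's randomness, so that $\hat f$ is fixed. Let $z$ be its state values at $p$ and $o$. For $h\in I$, let $X_{h,j}$ and $a_{h,j}$ be its value and a greedy action at $x_j$. Let $e_h$ be the fraction of $j$ with $a_{h,j}\ne\theta_{h,j}$.

For each $h$ and $j$, at most $n$ of the bits $\omega_{h,j,i}$ have been observed, and the others remain fair. At an unobserved $y_{j,i}$, the expected squared residual of either action is at least $(X_{h,j}-P_h)^2/4$. Put $k_N=k(1-n/N)$. The states $y_{j,\cdot}$ at step $h-1$ and $x_j$ at step $h$ then contribute at least

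$$
\frac1d\Big[k_N(X_{h,j}-P_h)^2+m(1-\gamma\theta_{h,j}a_{h,j})(X_{h,j}-O_{h+1})^2\Big].
$$

Let $w_\pm=k_N\parallel m(1\pm\gamma)$. Then $w_-\uparrow w_0$ as $N\to\infty$. Since $k_N\ge\frac1{32}$ and $m\le2^{-11}$,

$$
w_+-w_-\ge\frac{2\gamma m\,k_N^2}{(k_N+m)^2}\ge\gamma m .
$$

By (10), the conditional expectation of $H\mathcal E(\hat f)$ is at least

$$
\Phi_0(z)+\sum_{h\in I}(w_-+\gamma me_h)D_h^2
\ \ge\ \Phi_w^*-(w-w_-)|I|H^2+\frac{\gamma mH^2}{64}\sum_{h\in I}e_h .
$$

For regular $z$, this inequality follows from (8). For other $z$, it follows from (9), because $\Phi_0(z)\ge\Phi_w^*+2^{-11}H\ge\Phi_w^*+mH^3/64$. Finally, $\mathbb Ee_h\ge\frac14$ by Lemma B.1. ∎

**Function class.** Let $z$ now be a minimizer of $\Phi_w$, and choose numbers $X_h\in[O_{h+1},P_h]$ for $h\in I$. For $\sigma\in\{\pm1\}^d$, define $f_h^\sigma$ as follows.

| Pair | Value of $f_h^\sigma$ |
|---|---|
| $(p,+1)$ and $(p,-1)$ | $P_h$ and $\min\{P_h,\frac12+P_{h+1}\}$ |
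| $(o,+1)$ and $(o,-1)$ | $O_h$ and $\min\{O_h,O_{h+1}\}$ |
| $(x_j,a)$ | $X_h$ if $h\in I$ and $a=\sigma_j$; otherwise $O_{h+1}$ |
| $(y_{j,i},a)$ | $(X_{h+1}+P_{h+1})/2$ if $h+1\in I$; otherwise $P_{h+1}$ |

These functions form $\mathcal F_h$. There are at most $2^d\le M$ of them, and they lie in $[-H,H]$ because $z$ is regular. Choosing $\sigma=\theta_{h,\cdot}$ at each step gives

$$
H\mathcal E^\dagger\le\Phi_0(z)+\sum_{h\in I}\big[k(X_h-P_h)^2+m(1-\gamma)(X_h-O_{h+1})^2\big]. \tag{11}
$$

*Proof of Theorem 5.1.* Take $m=2^{-15}b/H^2$, $w=m(1-\gamma)$ and $X_h=P_h$. For $h\in I$, every candidate gives $x_j$ and $p$ the same value $P_h$. The backups therefore depend on neither $\sigma$ nor $\omega$, and a singleton helper class is complete. By (9) and (11), $\mathcal E^\dagger\le\Phi_w^*/H\le b$.

Since $m\le2^{-15}\rho^{1/3}$, we have $\gamma\ge\rho^{1/3}/2\ge2^{14}m$. Hence

$$
w-w_0=\frac{w^2}{k+w}\le16m^2\le\frac{\gamma m}{1024}.
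$$

For large $N$, Lemma B.2 gives excess risk at least $H^2\gamma m/1536$. This is at least $c\min\{b,\sqrt{bH^2\rho}\}$. ∎

*Proof of Theorem 4.1.* Take $m=2^{-9}H^{-2}$ and $w=w_0$, and let $X_h$ minimize the bracket in (11). By (10), $H\mathcal E^\dagger\le\Phi_w^*$. For large $N$, Lemma B.2 gives excess risk at least $cH^2\gamma m\ge c'\min\{1,H\rho^{1/2}\}$.

The MDP is deterministic, so a second sample only repeats the first. After a transition, the state is $o$, $p$ or some $x_j$, and each $x_j$ has probability at most $1/(2d)$. Since $\mu_h(x_j,a)\ge m/(2d)$, Assumption 3 holds with $\widetilde C=1/m$. ∎

### B.3 Proof of the lower bound in Theorem 5.5

Set

$$
\gamma=\max\Big\{\tfrac12\rho^{1/3},\ 16(8/\widetilde C)^{H-1}\Big\},\qquad
\kappa=4(16/\gamma)^{1/(H-1)},\qquad
m=\frac{\rho}{4^{H+4}\gamma^2},
$$

and let $m_h=m\kappa^{H-h}$. Then $\gamma\le\frac12$, $4\le\kappa\le\widetilde C/2$ and $m_1=\rho/(64\gamma^3)\le\frac18$. Lemma B.1 applies.

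For $2\le h\le H$, let $J_h=2^{H-h}m(1-\gamma)/2$. Define

$$
\delta_1=0,\qquad \delta_h=J_h/m_h\ \ (1<h<H),\qquad \delta_H=\tfrac12,\qquad v_h=\sum_{t=h}^H\delta_t .
$$

Since $\delta_h\le\frac12(2/\kappa)^{H-h}$, we have $v_h\in[0,1]$.

**Hard instance.** The states are $o$, $x_j$ and $y_{j,i,\ell}$, for $j\in[d]$, $i\in[N]$ and $\ell=\pm1$. For $h<H$, draw independent uniform signs $\omega_{h,j,i}$. Call $y_{j,i,\ell}$ *open* at step $h$ if $\ell=\omega_{h,j,i}$, and *closed* otherwise.

- An open state has reward zero. It leads to $y_{j,i,-\omega_{h+1,j,i}}$ if $h<H-1$, and to $x_j$ if $h=H-1$.
- A closed state has reward $v_{h+1}$ and leads to $o$.
- In all other cases, the reward is zero and the next state is $o$.

For $h<H$, each pair $(y_{j,i,\ell},a)$ has mass $m_h/(2dN)$. At step $H$, the pairs $(x_j,a)$ have masses (7). At every step the remaining mass is split equally between the pairs $(o,\pm1)$, so each has mass at least $\frac14$. Thus $C=4$.

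An open state never leads to an open state. One step after starting from $\mu_h$, the density ratio is at most $2\kappa$ at closed states and at the $x_j$, and at most $4$ at $o$. After two steps, all mass is at $o$. Hence Assumption 3 holds.

**Function class.** For $h<H$, let $\mathcal F_h$ contain one function. It equals $v_h$ at the pairs $(y,+1)$, equals $v_{h+1}$ at the pairs $(y,-1)$, and is zero elsewhere. For each $\sigma\in\{\pm1\}^d$, let $\mathcal F_H$ contain the function equal to $\frac12$ at the pairs $(x_j,\sigma_j)$ and zero elsewhere.

At a step $h<H$, every backup equals $v_{h+1}$ on the $y$-states and zero elsewhere. At step $H$ it is zero. So a singleton helper class is complete. Choosing $\sigma=\theta_{H,\cdot}$ gives

$$
H\mathcal E^\dagger\le B:=\sum_{h=2}^HJ_h\delta_h .
$$

**Averaging over hidden transitions.** Take $N>nH$, and condition on $\theta$, the data and the algorithm's randomness. Call $i$ *unseen* if no state with index $i$ occurs in the data. At least a fraction $1-nH/N$ of the indices are unseen, and their signs $\omega$ remain independent and uniform.

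For $h<H$, let $Y_h$ be the average of $V_{\hat f_h}(y_{j,i,\ell})$ over $j$, $\ell$ and unseen $i$. Let $X_j$ and $a_j$ be the value and a greedy action of $\hat f_H$ at $x_j$. Let $Y_H$ be the average of the $X_j$. With $O_h=V_{\hat f_h}(o)$, define

$$
u_h=Y_h-v_h-O_h,\qquad \zeta_h=O_h-O_{h+1}.
$$

Pick a uniformly random unseen $y$-state at a step $h<H$. It is open with probability $\frac12$. The mean residual of its greedy action is

$$
A_h=\delta_h+u_h+\zeta_h-u_{h+1}\quad\text{given that it is open},\qquad
A_h'=\delta_h+u_h+\zeta_h\quad\text{given that it is closed}.
$$

By Jensen's inequality, the conditional expectation of $H\mathcal E(\hat f)$ is at least $(1-nH/N)\Psi$, where

$$
\Psi=\sum_{h<H}\frac{m_h}2\big(A_h^2+A_h'^2\big)+\frac1d\sum_{j=1}^dm(1-\gamma\theta_{H,j}a_j)X_j^2+\frac14\sum_{h=1}^H\zeta_h^2 .
$$

**Telescoping.** We use the inequality $qt^2\ge2Jt-J^2/q$, valid for $q>0$. For $1<h<H$, take $J=J_h$. Since $J_h=2J_{h+1}$,

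$$
\frac{m_h}2(A_h^2+A_h'^2)\ge J_h\delta_h+2J_hu_h-2J_{h+1}u_{h+1}+2J_h\zeta_h .
$$

At step $H$, take $J=J_H$, and let $e$ be the fraction of $j$ with $a_j\ne\theta_{H,j}$. We have

$$
\frac{J_H^2}{m(1-\gamma)}=J_H\delta_H,\qquad
\frac{J_H^2}{m(1-\gamma)}-\frac{J_H^2}{m(1+\gamma)}=\frac{\gamma m(1-\gamma)}{2(1+\gamma)}\ge\frac{\gamma m}6 .
$$

Since $Y_H=\delta_H+u_H+\zeta_H$, the middle term of $\Psi$ is at least

$$
J_H\delta_H+2J_Hu_H+2J_H\zeta_H+\frac{e\gamma m}6 .
$$

At step $1$, we use $\frac{m_1}2(A_1^2+A_1'^2)\ge m_1u_2^2/4$. Adding these bounds cancels every $u_h$ except $u_2$:

$$
\begin{aligned}
\Psi&\ge B+\frac{e\gamma m}6+\Big(2J_2u_2+\frac{m_1u_2^2}4\Big)+\sum_{h\ge2}\Big(2J_h\zeta_h+\frac{\zeta_h^2}4\Big)\\
&\ge B+\frac{e\gamma m}6-\frac{4J_2^2}{m_1}-4\sum_{h\ge2}J_h^2 .
\end{aligned}
$$

We have $\sum_{h\ge2}J_h^2\le\frac43J_2^2$, $m_1\le\frac14$ and $J_2\le2^{H-3}m$. So the subtracted terms total at most

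$$
\frac{16J_2^2}{3m_1}\le\frac m3\Big(\frac4\kappa\Big)^{H-1}=\frac{\gamma m}{48}.
$$

Lemma B.1 gives $\mathbb Ee\ge\frac14$, and hence $\mathbb E\Psi\ge B+\gamma m/48$. For large $N$, the excess risk is therefore at least

$$
\frac{\gamma m}{50H}=\frac{\rho}{50H\,4^{H+4}\gamma}\ \ge\ \frac c{H4^H}\min\Big\{\rho^{2/3},\ (\widetilde C/8)^{H-1}\rho\Big\}.\qquad∎
$$
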